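# A Short Convergence Proof for the Sequential Programming Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

The sequential programming (SP) method of Ito and Kunisch solves a constrained minimization problem in Hilbert space by linearizing only the equality constraint. We give a short proof of their linear convergence theorem, with the same rate and the same neighborhood. As in their work, the derivative of the constraint is Lipschitz continuous, the linearized optimality system is Lipschitz stable, and the multiplier and the neighborhood satisfy a smallness condition. The proof consists of one identity and one bound for the linearization error. Under the corresponding primal-dual stability assumption, quadratic convergence of the second order method follows from the same formula by a shift of the multiplier.

**Key words:** Linearized constraints, Lagrange multipliers, Lipschitz stability, rate of convergence.

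## 1 Introduction

This paper is concerned with the local convergence of the SP method proposed in [IK]. In each step the method minimizes the original cost over a linearization of the equality constraint. The main result of [IK] is Proposition 2.1 of that paper. It states that the damped iteration converges linearly if the linearized optimality systems are Lipschitz stable with constant $c$ and $cL(|\lambda^*|+\epsilon/2)<1$. Here $L$ is the Lipschitz constant of the constraint derivative, $\lambda^*$ is the multiplier, and $\epsilon$ is the radius of the neighborhood. The companion result, Proposition 3.1, gives quadratic convergence of a second order variant under a primal-dual stability assumption.

In [IK] each variant has its own perturbation analysis. The optimality system of the original problem is rearranged to resemble that of the subproblem, and the resulting perturbations are identified and estimated. We use instead that the optimality system is *affine in the constraint map*. Subtracting the linearization error from the constraint then produces the perturbation at once. The cost does not enter this computation, so we may replace it by the Lagrangian or by a non-smooth functional. In this way the second order result becomes a corollary of the first order formula.

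The extent of the simplification should be stated plainly. The proof of the linear result in [IK] is already short, and ours uses the same principle and arrives at the same residual. For that result alone we shorten the derivation and do not offer a new mechanism. The larger saving is that the separate perturbation analyses of the other variants disappear. In the smooth case without convex constraint we also dispense with the auxiliary stability assumptions used in [IK]. There our constant differs from the printed one, for a reason explained in Example 4.1.

We mention only the closest earlier work. Inserting the exact solution into a stability estimate for the subproblem is a classical device, see [R2] for the underlying stability theory and [IzK, CDK] for general convergence frameworks. Linear convergence of sequential convex programming is proved under strong regularity in [TD]. A simpler proof, in Banach spaces and with damping, is given in [CL] by means of an implicit function theorem. The argument of Section 2 for the main result needs no such theorem and keeps the explicit neighborhood of [IK]. The second order SP method is the linearly constrained Lagrangian method of [R1]. Its formulation with a shifted multiplier, which we exploit, is known, see [FS].

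Section 2 contains the proof of the main result and a discussion of the smooth case. The second order method, the predictor-corrector method and non-smooth costs are treated in Section 3. The examples in Section 4 show that neither term in the constant of the main result can be reduced.

## 2 First order sequential programming

Let $X$ and $Y$ be real Hilbert spaces, let $\mathcal C\subset X$ be closed and convex, and let $F:X\to\mathbb R$ and $E:X\to Y$ be continuously differentiable. The problem under consideration is

$$\min\ F(x)\quad\text{subject to}\quad E(x)=0,\quad x\in\mathcal C. \tag{P}$$

On $X\times Y$ we use any norm with $\max(|x|,|y|)\le|(x,y)|\le|x|+|y|$. Set $A=F'+N_{\mathcal C}$, where $N_{\mathcal C}(x)$ is the normal cone to $\mathcal C$ at $x$, taken to be empty for $x\notin\mathcal C$. For a constraint map $H\in C^1(X,Y)$ define

$$K_H(x,\lambda)=\big(A(x)+H'(x)^*\lambda\big)\times\{H(x)\}.$$

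Thus $0\in K_H(x,\lambda)$ is the first order optimality system for minimizing $F$ over $\mathcal C$ subject to $H=0$.

We fix a solution $x^*$ of (P) with multiplier $\lambda^*$, so that $z^*=(x^*,\lambda^*)$ satisfies $0\in K_E(z^*)$. Let $U$ be the ball of radius $\epsilon$ about $x^*$, open or closed, and let $L$ be a Lipschitz constant of $E'$ on $U$. The linearization of $E$ at $\xi\in U$ is denoted by

$$E_\xi(x)=E(\xi)+E'(\xi)(x-\xi).$$

**Algorithm 1: First order SP method**

1. Choose $x_0\in U$ and $\alpha\in(0,1]$.
2. With $\xi=x_n$, compute a solution $\bar x$ and a multiplier $\bar\lambda$ of
$$\min_{x\in\mathcal C}F(x)\quad\text{subject to}\quad E_\xi(x)=0. \tag{2.1}$$
3. Set $x_{n+1}=(1-\alpha)x_n+\alpha\bar x$ and return to step 2.

As in [IK], the subproblems are assumed to have solutions. The multiplier $\bar\lambda$ is discussed in Remark 2.1. The stability hypothesis of [IK], whose label we keep, reads as follows.

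**(H2)** For each $\xi\in U$ the system $0\in K_{E_\xi}(x,\lambda)$ has a solution $(x_\xi,\lambda_\xi)$, and, with $c$ independent of $\xi$,

$$|x-x_\xi|\le c\,|\Delta|\quad\text{whenever }\Delta\in K_{E_\xi}(x,\lambda).$$

The choice $\Delta=0$ shows that step 2 returns $\bar x=x_\xi$.

We turn to the proof of convergence. Fix $\xi\in U$ and put $e=|\xi-x^*|$ and $R=E-E_\xi$. Since $K_H$ is affine in $H$ and $0\in K_E(z^*)$, we have

$$\Delta_\xi(\lambda^*)\in K_{E_\xi}(z^*),\qquad\text{where }\ \Delta_\xi(\nu)=-\big(R'(x^*)^*\nu,\ R(x^*)\big). \tag{2.2}$$

Further $R(\xi)=0$ and $\|R'(x)\|\le L|x-\xi|$ on $U$. Integration along the segment from $\xi$ to $x^*$ gives $|R(x^*)|\le Le^2/2$, so that

$$|\Delta_\xi(\nu)|\le L\Big(|\nu|+\frac e2\Big)e\quad\text{for all }\nu\in Y. \tag{2.3}$$

By (H2) it follows that $|x_\xi-x^*|\le\rho_1e$, where $\rho_1=cL(|\lambda^*|+\epsilon/2)$. If $\rho_1<1$, then the point $(1-\alpha)\xi+\alpha x_\xi$ lies within distance $(1-\alpha+\alpha\rho_1)e\le e$ of $x^*$, and hence again in $U$. By induction we have proved the main result.

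**Proposition 2.1.** *Let* (H2) *hold and let $\rho_1=cL(|\lambda^*|+\epsilon/2)<1$. Then for every $x_0\in U$ and $\alpha\in(0,1]$ the iterates $x_n$ of Algorithm 1 are uniquely determined, remain in $U$, and satisfy*

$$|x_{n+1}-x^*|\le\big(1-\alpha(1-\rho_1)\big)\,|x_n-x^*|.$$

**Remark 2.1.** In [IK] it is also assumed that $E'$ is surjective on $U$, in order to obtain multipliers. For $\mathcal C\ne X$ surjectivity alone does not provide them, as one sees by minimizing $x_1$ over a disc tangent to the line $x_2=0$. The multiplier $\lambda^*$ is part of the hypothesis $\rho_1<1$. The existence of $\bar\lambda$ need not be assumed, because (H2) forces every local solution $\bar x$ of (2.1) to equal $x_\xi$. We check this by the classical penalty argument, compare [M].

The feasible set $S$ of (2.1) is convex, so $(F'(\bar x),x-\bar x)\ge0$ for $x\in S$. Let $v_k$ minimize the strongly convex functional

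$$(F'(\bar x),v-\bar x)+\tfrac12|v-\bar x|^2+\tfrac k2|E_\xi(v)|^2$$

over $\mathcal C$. The minimum is at most $0$. Hence $v_k$ is bounded, $E_\xi(v_k)\to0$, and all weak cluster points of $v_k$ lie in $S$. Therefore $\liminf\,(F'(\bar x),v_k-\bar x)\ge0$, which implies $v_k\to\bar x$. Optimality of $v_k$ gives

$$\big(F'(v_k)-F'(\bar x)-(v_k-\bar x),\ E_\xi(v_k)\big)\in K_{E_\xi}\big(v_k,\,kE_\xi(v_k)\big).$$

The left hand side tends to $0$, so (H2) yields $v_k\to x_\xi$. Thus $\bar x=x_\xi$.

### 2.1 The smooth case

In this subsection (H2) is not assumed. Let $\mathcal C=X$ and $F\in C^2$, and let $L$ be a Lipschitz constant on $U$ for both $E'$ and $F''$. Suppose that the saddle point operators

$$G(\xi)=\begin{pmatrix}F''(\xi)&E'(\xi)^*\\E'(\xi)&0\end{pmatrix}$$

are invertible, and that for all $\xi\in U$

$$\|G(\xi)^{-1}\|\le M,\qquad \big|G(\xi)^{-1}\big((E'(\xi)-E'(x^*))^*\lambda^*,\,0\big)\big|\le\gamma\,|\xi-x^*|. \tag{2.4}$$

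The constant $\gamma$ is that of [IK, (2.16)]. Step 2 of Algorithm 1 is now understood locally: it asks for a solution of the optimality system of (2.1) in $U\times Y$.

The map $K_{E_\xi}$ is single-valued. For $g\in X$, the solutions of

$$K_{E_\xi}(z)+(g,0)=0 \tag{2.5}$$

are the fixed points of $T(z)=z-G(\xi)^{-1}\big(K_{E_\xi}(z)+(g,0)\big)$. The operators $K_{E_\xi}'(z)$ and $G(\xi)$ differ only in their first diagonal entry, so $\|T'(x,\lambda)\|\le ML|x-\xi|$ for $x\in U$. If $2ML\epsilon<1$, then (2.5) consequently has at most one solution in $U\times Y$.

Now let $r\ge e$ be such that the closed ball of radius $r$ about $x^*$ lies in $U$. On the closed ball of radius $r$ about $z^*$ we have $\|T'\|\le2MLr<1$. By (2.2), the image of this ball lies within distance

$$d=\big|G(\xi)^{-1}\big(\Delta_\xi(\lambda^*)+(g,0)\big)\big|+2MLr^2 \tag{2.6}$$

of $z^*$. If $d\le r$, Banach's fixed point theorem gives a solution $z$ of (2.5) with $|z-z^*|\le d$.

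For $g=0$ and $r=e$, the bounds (2.4) and $|R(x^*)|\le Le^2/2$ give $d\le(\gamma+\frac52MLe)e$. Damping is handled as before, and we obtain the following.

**Proposition 2.2.** *In the setting of this subsection let $\rho_2=\gamma+\frac52ML\epsilon<1$. Then for each $\xi\in U$ the system $K_{E_\xi}(z)=0$ has exactly one solution $\bar z$ in $U\times Y$, and*

$$|\bar z-z^*|\le\big(\gamma+\tfrac52ML|\xi-x^*|\big)\,|\xi-x^*|. \tag{2.7}$$

*With this choice of step, Algorithm 1 converges linearly with rate $1-\alpha(1-\rho_2)$. The same rate holds for the primal-dual sequence $z_{n+1}=(1-\alpha)z_n+\alpha\bar z$.*

**Remark 2.2.** Suppose, as in [IK], that $E'(x^*)$ is surjective and that $F''(x^*)$ is coercive on its kernel. Then $G(x^*)$ is invertible [B], and the first bound in (2.4) holds for small $\epsilon$ by continuity.

Moreover, $F''(x^*)+tE'(x^*)^*E'(x^*)$ is coercive for large $t$, as follows by splitting $X$ along $\ker E'(x^*)$ and using Young's inequality. For small $\epsilon$ the same is true of $F''(x)+tE'(\xi)^*E'(\xi)$ with $x,\xi\in U$. Hence $F$ is strictly convex on $U\cap\{E_\xi=0\}$, and the step of Proposition 2.2 is its minimizer on this set.

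## 3 The second order method

We return to the setting at the beginning of Section 2. Let $V$ be the ball of radius $\epsilon$ about $\lambda^*$.

**Algorithm 2: Second order SP method**

1. Choose $(x_0,\lambda_0)\in U\times V$.
2. With $(\xi,\mu)=(x_n,\lambda_n)$, let $(x_{n+1},\lambda_{n+1})$ be a solution and a multiplier of
$$\min_{x\in\mathcal C}\ F(x)+(\mu,E(x)-E_\xi(x))\quad\text{subject to}\quad E_\xi(x)=0. \tag{3.1}$$
3. Return to step 2.

On the feasible set of (3.1) the cost equals $F+(\mu,E)$. Replacing $F$ by $F+(\mu,E)$ does not change the solutions of (P), and it turns the multiplier $\lambda^*$ into $\lambda^*-\mu$. Thus a second order step is a first order step for an equivalent problem whose multiplier is small.

To make this precise, let $K_H^\mu$ be defined like $K_H$, with $A(x)+E'(x)^*\mu$ in place of $A(x)$. Then $0\in K^\mu_E(x^*,\lambda^*-\mu)$, and the optimality system of (3.1) is $0\in K^\mu_{E_\xi}(x,\lambda-\mu)$. The stability hypothesis of [IK] takes the following form.

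**(H4)** For each $(\xi,\mu)\in U\times V$ this system has a solution $(x_{\xi,\mu},\lambda_{\xi,\mu})$, and, with $c$ independent of $(\xi,\mu)$,

$$|x-x_{\xi,\mu}|+|\lambda-\lambda_{\xi,\mu}|\le c\,|\Delta|\quad\text{whenever }\Delta\in K^\mu_{E_\xi}(x,\lambda-\mu).$$

Again the choice $\Delta=0$ identifies the step, and Remark 2.1 applies to the cost $F+(\mu,E)$.

For the equivalent problem, (2.2) reads $\Delta_\xi(\lambda^*-\mu)\in K^\mu_{E_\xi}(x^*,\lambda^*-\mu)$. Put $e_n=|x_n-x^*|$ and $s_n=e_n+|\lambda_n-\lambda^*|$. Then (H4) and (2.3) give

$$s_{n+1}\le cL\Big(|\lambda_n-\lambda^*|+\frac{e_n}2\Big)e_n\le\frac{cL}2\,s_n^2. \tag{3.2}$$

If $s_0<\epsilon$ and $cLs_0<2$, then by induction $s_n$ is nonincreasing and tends to zero. This establishes the second order result.

**Proposition 3.1.** *Let* (H4) *hold, and let $s_0<\epsilon$ and $cLs_0<2$. Then the iterates of Algorithm 2 are uniquely determined, remain in $U\times V$, and converge quadratically to $z^*$ according to* (3.2).

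### 3.1 The predictor-corrector method

Assume the hypotheses of Proposition 2.2 together with

$$\big|G(\xi)^{-1}\big((E'(x)-E'(x^*))^*\lambda^*,\,0\big)\big|\le\gamma\,|x-x^*|\quad\text{for all }x,\xi\in U. \tag{3.3}$$

This is [IK, (3.12)], required only for $\lambda=\lambda^*$. Given $z_n=(\xi,\mu)$ with $r=|z_n-z^*|<\epsilon$, the predictor $\hat x$ is the undamped first order step at $\xi$. The corrector $z_{n+1}$ solves (2.5) with $g=R'(\hat x)^*\mu$. For this $g$ we have

$$\Delta_\xi(\lambda^*)+(g,0)=\big((E'(\hat x)-E'(x^*))^*\lambda^*+R'(\hat x)^*(\mu-\lambda^*),\ -R(x^*)\big).$$

By (2.7), $|\hat x-x^*|\le(\gamma+\frac52MLr)r\le r$, and hence $\|R'(\hat x)\|\le2Lr$. Since $\gamma<1$, the quantity in (2.6) satisfies

$$d\le\gamma|\hat x-x^*|+\tfrac92MLr^2\le(\gamma^2+7MLr)\,r.$$

Thus, if $\gamma^2+7MLr<1$, the corrector exists, is unique in $U\times Y$, and satisfies

$$|z_{n+1}-z^*|\le\gamma^2|z_n-z^*|+7ML\,|z_n-z^*|^2.$$

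This is the estimate of [IK, Section 3.1], obtained without the additional stability assumption (H2') made there.

### 3.2 Non-smooth costs

No property of the set-valued map $A$ was used in (2.2), (2.3) or (3.2). Consider for instance $x=(y,u)$ and $F(x)=F_1(y)+F_2(u)$, with $F_1\in C^1$, with $F_2$ convex and continuous, and with the convex constraint imposed on $u$. We then take

$$A(y,u)=\{F_1'(y)\}\times\partial(F_2+I_{\mathcal C})(u),$$

where $I_{\mathcal C}$ is the indicator function of $\mathcal C$. If each step solves the corresponding optimality system, Propositions 2.1 and 3.1 hold verbatim under (H2) and (H4), respectively, for this $A$.

## 4 Examples

The two terms in $\rho_1$ come from the two components of $\Delta_\xi(\lambda^*)$. We show that neither of them can be reduced.

**Example 4.1.** Let $X=Y=\mathcal C=\mathbb R$, $F=0$ and $E(x)=x-\frac12x|x|$, and let $U=[-\epsilon,\epsilon]$ with $\epsilon<1$. Then $z^*=0$ and $L=1$, and (H2) holds with $c=1/(1-\epsilon)$. The step is Newton's step

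$$x_\xi=-\frac{\xi|\xi|}{2(1-|\xi|)}.$$

For $|\xi|=\epsilon$ we obtain $|x_\xi|=\rho_1|\xi|$. For $\epsilon=2/3$ we have $\rho_1=1$, and the undamped iteration started at $2/3$ alternates between $\pm2/3$. This reflects the known sharpness of the convergence radius for Newton's method [TW].

The example also explains why Proposition 2.2 differs from [IK, Proposition 2.2]. The constant printed there is $\gamma+\epsilon\tilde L\sup\|G\|$, with $\tilde L$ the Lipschitz constant of $E'$ and $F''$. If $E$ is replaced by $\delta E$, this constant tends to $0$ as $\delta\to0$, while the iterates do not change. The printed rate is therefore not valid for $\alpha$ close to $1$. The derivation in [IK, (2.15)] involves $\|G^{-1}\|$ and an unspecified constant, and (2.7) is an explicit estimate of that form.

**Example 4.2.** Let $X=\mathcal C=\mathbb R^2$, $Y=\mathbb R$ and $0<b<1$, and set

$$F(x)=\tfrac12\big(x_1^2+(x_2-b)^2\big),\qquad E(x)=x_2-\tfrac12x_1^2.$$

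Then $x^*=0$, $\lambda^*=b$ and $L=1$. Suppose that $(\Delta_1,\Delta_2)\in K_{E_\xi}(x,\lambda)$. The component of $x-x_\xi$ in $\ker E'(\xi)$ equals that of $\Delta_1$, and the orthogonal component has length $|\Delta_2|/\|E'(\xi)\|\le|\Delta_2|$. Thus (H2) holds with $c=1$ for the Euclidean product norm.

Solving the subproblem we find

$$\lambda_\xi=\frac{b+\xi_1^2/2}{1+\xi_1^2},\qquad (x_\xi)_1=\lambda_\xi\,\xi_1.$$

Each damped step therefore multiplies the first coordinate by $1-\alpha(1-\lambda_\xi)$. As $\xi\to0$ this factor tends to $1-\alpha(1-cL|\lambda^*|)$, which is the limit of the rate in Proposition 2.1 as $\epsilon\to0$.
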